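# On the Gradient Domination of Partially Observed Linear Control over Nonlinear History Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient (PG) methods for partially observed linear systems whose optimal controller is nonlinear. The plant is stable or linearly pre-stabilized. The disturbance is any stationary process with finite variance, and the cost is convex with at most quadratic growth. Policies are Lipschitz functions of a length-$p$ input-output history, and the benchmark is the best fading-memory controller of gain $L$. The history is normalized by a coarse impulse-response estimate, whose error must be of order $1/L$ but need not shrink with the target accuracy.

We prove that the ergodic cost is gradient dominated relative to this benchmark, up to a term geometric in $p$. The bound has no distribution mismatch coefficient and no bias from the model error. As $L$ grows, the benchmark tends to the optimal cost over all causal controllers with bounded second moments. For sub-exponential disturbances, one-point natural PG attains the benchmark within $\epsilon$ in polynomially many least-squares steps. It uses quasi-polynomially many rollouts, which is unavoidable in general. For unconstrained, smooth and strongly convex problems and a more accurate estimate, it comes within a constant factor of the best excess cost in any closed convex subclass. Finitely many features then need only polynomially many rollouts.

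## I. Introduction

PG methods are commonly used to train nonlinear policies from partial observations, but their control-theoretic guarantees mostly concern linear policies. Fazel et al. [1] proved gradient domination for the linear quadratic regulator (LQR). In the linear quadratic Gaussian (LQG) problem, the state-space parameterization lacks this property [2] and has suboptimal stationary points [3]. Zheng and Tang [4] recently showed that its full-order local minima are nevertheless global.

Fallah, Toso and Anderson [5] recovered gradient domination for LQG by making the input a linear function of the last $p$ inputs and outputs. Their policies lie in the row space of the unrolled Kalman filter, which must be known, and their closed loops must satisfy a reachability condition. For unrestricted linear history policies, Sadamoto and Tanaka [6] proved convergence to approximate stationary points.

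These results concern problems with a linear optimal controller. Non-Gaussian noise, input constraints and nonquadratic costs all remove this feature, and linear policies can then lose an arbitrarily large factor (Section IV). We therefore ask whether the history representation gives gradient domination in its own right, when there is no Kalman filter to represent.

Existing results for nonlinear policies do not settle this. General PG bounds [7], [8], including those for finite-memory policies [9], involve density ratios between the optimal and current trajectory distributions. On a space of histories, these ratios can be infinite or exponential in $p$. Han et al. [10] treat small nonlinear corrections to LQR with full state observation. With an exact model, one can subtract the effect of past inputs and obtain a convex problem. This underlies internal model control [11], disturbance-response control [12] and its neural extension [13]. With an inexact model a feedback loop remains, and convexity is lost. Lipschitz-bounded Youla parameterizations keep such loops stable [14], but do not guarantee that training finds a good policy.

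We use the known idea of following a segment in a convex reformulation [15], [16]. The difficulty is that the corresponding path of policies must stay stable, Lipschitz and of finite memory. Our main observation is that this path is given by a resolvent, and that a small-gain policy class is invariant under it.

**Contributions.** All results assume a stable or pre-stabilized linear plant, a stationary disturbance and a convex cost (Assumption 1). The positive results also use a coarse model (Assumption 2).

- We prove gradient domination over all Lipschitz history policies, relative to the best controller of gain $L$ and up to $O(\rho^p)$ (Theorem 1). To our knowledge, this is the first such result for nonlinear policies under partial observation without a mismatch coefficient.
- For unconstrained, smooth and strongly convex problems with small loop gain, we bound the excess cost of stationary points in any convex subclass by twice the best in that subclass (Theorem 2).
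- For sub-exponential disturbances, we prove convergence of a one-point natural PG method, given a least-squares oracle for the class (Theorem 3). The coarse model can be learned from a number of rollouts independent of the target accuracy (Lemma 6).

**Table I.** Guarantees for policy optimization in linear and nearly linear systems.

| Work | Partial obs. | Policies | Cost | Guarantee |
|---|---|---|---|---|
| [1] | no | linear | quadratic | gradient domination |
| [10] | no | nearly linear | quadratic | convergence from near the LQR gain |
| [4] | yes | linear, full order | LQG | no spurious local minima |
| [6] | yes | linear history | LQG | approximate stationarity |
| [5] | yes | linear, Kalman row space | LQG | gradient domination, given the row space and reachability |
| This work | yes | Lipschitz history | convex, stationary noise | gradient domination against gain-$L$ controllers, given a coarse model |

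**Notation.** We write $|\cdot|$ for the Euclidean norm. Fix $\rho\in(0,1)$ and let $\tau=(1-\rho^2)^{-1/2}$. The past of a sequence $x$ at time $t$ is $x^t=(x_t,x_{t-1},\dots)$. Its fading-memory norm [17] is
$$\|x^t\|=\|x\|_t=\sup_{k\ge0}\rho^k|x_{t-k}|.$$
Let $\mathcal H$ be the Banach space of pasts with $\rho^k|x_{-k}|\to0$. For a function $f$ on $\mathcal H$, let $f[x]$ be the sequence $t\mapsto f(x^t)$. If $|a_j|\le\|x\|_j$ for all $j\le t$, then $\|a\|_t\le\|x\|_t$. A stationary square-integrable sequence has its pasts in $\mathcal H$ almost surely, and
$$\big\|\,\|x\|_0\,\big\|_{L_2}\le\tau\|x_0\|_{L_2}.\tag{1}$$

Constants $C$ depend only on the input and output dimensions and on the parameters $\rho,\Gamma,L,\kappa,\alpha,\ell$ introduced below. They do not depend on the history length, the exploration level or the order of the plant.

## II. Problem Formulation

Consider the system
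$$y_t=(Gu)_t+d_t,\qquad (Gu)_t=\sum_{k\ge1}G_ku_{t-k},$$
where $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and $d$ is the output under zero input. A stable state-space system with stationary process and measurement noise has this form. For an unstable system we assume, as in [5], that a stabilizing linear history controller is available. We add our input to its action and count its action among the outputs.

**Assumption 1.** For some $\Gamma\ge1$:

- $\|G_k\|\le\Gamma\rho^{2k}$ for all $k$.
- The process $d$ is strictly stationary, with $\|d_0\|_{L_2}\le\Gamma$.
- The stage cost $c$ is convex, and $0\le c(y,u)\le\Gamma(1+|y|^2+|u|^2)$.
- The input set $\mathcal U$ is closed, convex and contains $0$.

Write $c_t=c(y_t,u_t)$. A convex function of quadratic growth has subgradients of linear growth. Hence two input sequences satisfy
$$|c_t-c_t'|\le C(1+\|d\|_t+\|u\|_t+\|u'\|_t)\,\|u-u'\|_t.\tag{2}$$

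Let $J^\star$ be the infimum of $\limsup_T T^{-1}\sum_{t=1}^T\mathbb Ec_t$ over causal controllers with values in $\mathcal U$ and $\sup_t\mathbb E|u_t|^2<\infty$. These controllers start at time $1$ and see all earlier outputs. They may be nonlinear, time-varying and randomized, and they may know $G$ and the law of $d$.

**Definition 1.** The class $\mathcal Q_L$ of fading-memory controllers of gain $L$ consists of the $L$-Lipschitz maps $Q:\mathcal H\to\mathcal U$ with $|Q(0)|\le L$. Let $J_L^0$ be the infimum over $\mathcal Q_L$ of $\mathbb Ec_0$ under $u=Q[d]$.

**Lemma 1.** Under Assumption 1, $J_L^0\downarrow J^\star$ as $L\to\infty$.

*Proof.* A controller that knows $G$ can recover $d$, so $J_L^0\ge J^\star$.

Conversely, the input of any admissible controller is a function of $d^t$ and an independent random seed. By Jensen's inequality, averaging over the seed does not increase the cost. So let $u_t=q_t(d^t)$, with $q_t=0$ for $t\le0$. Define
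$$Q_T=\frac1T\sum_{j=1}^Tq_j,\qquad \bar u_{-k}=\frac1T\sum_{j=1}^Tq_{j-k}(d^{-k}).$$
By convexity and stationarity, the expected cost of $\bar u$ at time $0$ is at most $T^{-1}\sum_{j\le T}\mathbb Ec_j$. Moreover, $\|Q_T(d^{-k})-\bar u_{-k}\|_{L_2}=O(k/T)$. By (2), the stationary input $Q_T[d]$ costs at most $O(1/T)$ more than $\bar u$.

Finally, approximate $Q_T$ in $L_2$ by a Lipschitz function of finitely many coordinates, project onto $\mathcal U$, and apply (1) and (2). ∎

### A. History Representation

Fix $L>0$ and a loop gain $\kappa\in(0,1)$. Set
$$\lambda=\frac{1-\kappa}{1+\kappa},\qquad b=\frac{2L}{\lambda}.$$
Let $\hat G$ be a strictly causal finite impulse response, and let $\tilde G=G-\hat G$.

**Assumption 2.** The model error $\varepsilon_G:=\sum_{k\ge1}\rho^{-k}\|\tilde G_k\|$ is at most $\kappa/b$.

For $\kappa=1/2$, this reads $\varepsilon_G\le1/(12L)$. The history signal is
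$$\zeta_t=\big(\kappa\rho\,u_{t-1},\;b\,(y_t-(\hat Gu)_t)\big),$$
and $|\zeta_t|$ denotes the larger of the Euclidean norms of its two blocks. Let $T_p$ keep the $p$ most recent entries of a past and set the others to zero. The policy classes are
$$\Pi_\infty=\{\pi:\mathcal H\to\mathcal U\ :\ \pi\text{ is 1-Lipschitz},\ |\pi(0)|\le b/2\},\qquad \Pi_p=\{\pi\in\Pi_\infty:\pi=\pi\circ T_p\}.$$
Both are convex, and a policy in $\Pi_p$ reads finitely many past inputs and outputs. Assumptions 1 and 2 are in force for the rest of Section II.

**Lemma 2.** We have $\zeta=\mathcal Gu+(0,bd)$, where $\mathcal G$ is linear and strictly causal, and $\|\mathcal Gu\|_t\le\kappa\|u\|_t$. For each $Q\in\mathcal Q_L$ there is a $\lambda$-Lipschitz policy $\pi^Q\in\Pi_\infty$ such that $|\pi^Q(0)|\le\lambda b/2$ and
$$\pi^Q[\mathcal Gu+(0,bd)]=Q[d]\quad\text{for every input }u.\tag{3}$$

*Proof.* Take $(\mathcal Gu)_t=(\kappa\rho u_{t-1},\,b(\tilde Gu)_t)$. Its blocks are bounded by $\kappa\|u\|_t$ and $b\varepsilon_G\|u\|_t\le\kappa\|u\|_t$. Define
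$$(\mathcal D\zeta)_t=\frac1b\zeta_t^{(2)}-\frac1{\kappa\rho}\sum_{k\ge1}\tilde G_k\zeta^{(1)}_{t-k+1}.$$
Then $\mathcal D\mathcal G=0$, $\mathcal D(0,bd)=d$, and $\|\mathcal D\zeta\|_t\le(1/b+\varepsilon_G/\kappa)\|\zeta\|_t\le(2/b)\|\zeta\|_t$. Set $\pi^Q=Q\circ\mathcal D$. ∎

Past inputs thus allow a policy to cancel the model error exactly. The policy $\pi^Q$ depends on the unknown $G$ and is used only in the analysis.

We run a policy with exploration level $\sigma\in[0,1]$:
$$u_t=v_t+\sigma\eta_t,\qquad v_t=\pi(\zeta^t).\tag{4}$$
The $\eta_t$ are i.i.d. standard Gaussian and independent of $d$. When $\sigma>0$, the constraint set $\mathcal U$ applies to the mean input $v_t$.

Let $J(\pi)=\mathbb Ec_0$ be the stationary cost of (4), and let $J^0(\pi)$ be its value at $\sigma=0$. The on-policy norm is $\|f\|_\pi=\|f(\zeta^0)\|_{L_2}$, where $\zeta$ is generated by $\pi$. Put $X_t=1+\|d\|_t+\|\eta\|_t$.

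**Lemma 3 (Stability).** For $\pi\in\Pi_\infty$, the loop (4) has a unique solution with pasts in $\mathcal H$. It is stationary, $v_t$ is a function of $(d^t,\eta^{t-1})$, and $\|u\|_t+\|\zeta\|_t\le CX_t$.

Let $v'$ be any sequence with pasts in $\mathcal H$, and let $\zeta'$ be generated by $u'=v'+\sigma\eta$. Then
$$\|v'-v\|_t\le\frac{\|v'-\pi[\zeta']\|_t}{1-\kappa}.\tag{5}$$
For $\pi'\in\Pi_\infty$,
$$|J(\pi')-J(\pi)|\le C\|\pi'-\pi\|_\pi,\qquad |J(\pi)-J^0(\pi)|\le C\sigma.\tag{6}$$
If $u'$ is zero or follows another policy of $\Pi_\infty$ up to time $-H$, and follows $\pi$ afterwards, then
$$\|u'-u\|_t\le C\rho^{t+H}X_{-H},\qquad t\ge-H.\tag{7}$$

*Proof.* The map $v\mapsto\pi[\mathcal G(v+\sigma\eta)+(0,bd)]$ is causal, commutes with shifts, and is a $\kappa$-contraction in every $\|\cdot\|_t$. Picard iteration gives existence, uniqueness, stationarity and adaptedness. Contraction also gives (5). The size bound follows from
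$$\|v\|_t\le b/2+\kappa\|v\|_t+\kappa\|\eta\|_t+b\|d\|_t.$$

For the first part of (6), apply (5) to the policy $\pi'$, taking the loop of $\pi$ as the perturbed sequence. Then use (1), (2) and Cauchy–Schwarz. For the second part, let $u'$ be the loop without exploration, whose residual in (5) is $-\sigma\eta$.

In (7), the residual vanishes after time $-H$, and its norm at time $-H$ is at most $CX_{-H}$. ∎

### B. Policy Gradient over Nonlinear Histories

Let $\mathcal V$ be the Hilbert space of stationary sequences $v_t=\phi(d^t,\eta^{t-1})$, with norm $\|v_0\|_{L_2}$. Let $F(v)=\mathbb Ec_0$ under the input $v+\sigma\eta$. The function $F$ is convex.

Let $\alpha\ge0$ be a strong convexity modulus of $F$. For example, $\alpha$ is admissible if $c-\frac\alpha2|u|^2$ is convex. The benchmark at exploration level $\sigma$ is $J_L=\inf_{Q\in\mathcal Q_L}J(\pi^Q)$. By (3) and (6), $|J_L-J_L^0|\le C\sigma$.

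The cost $J$ need not be convex or smooth in $\pi$. We measure stationarity within a class $\Pi$ by the steepest feasible rate of descent,
$$|\nabla_\Pi J|(\pi)=\limsup_{\pi'\in\Pi,\ \|\pi'-\pi\|_\pi\to0}\frac{[J(\pi)-J(\pi')]_+}{\|\pi'-\pi\|_\pi},$$
with $0/0=0$. By (6), it is at most $C$. Lemma 5 relates it to the natural policy gradient. The following lemma is the main step of the paper.

**Lemma 4 (Resolvent interpolation).** Let $\pi\in\Pi_p$ have closed loop $v$. Let $Q\in\mathcal Q_L$, $v^Q=Q[d]$ and $D=\|v_0-v_0^Q\|_{L_2}$. For every $s\in[0,1]$ there is $\tilde\pi_s\in\Pi_p$ such that
$$J(\tilde\pi_s)\le(1-s)J(\pi)+sJ(\pi^Q)-\tfrac\alpha2s(1-s)D^2+Cs\rho^p,\tag{8}$$
$$\|\tilde\pi_s-\pi\|_\pi\le s\big((1+\kappa\tau)D+C\rho^p\big).\tag{9}$$

*Proof.* For $z\in\mathcal H$, let $R_sz$ be the unique solution $x\in\mathcal H$ of
$$x=z+s\,\mathcal G\big(\pi[x]-\pi^Q[z]\big).\tag{10}$$
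It exists because the right side is an $s\kappa$-contraction in $x$. Define
$$\pi_s(z)=(1-s)\,\pi(R_sz)+s\,\pi^Q(z),\qquad\tilde\pi_s=\pi_s\circ T_p.$$

*Step 1: the path stays in the class.* Subtracting two instances of (10) gives
$$\|R_sz-R_sz'\|\le\frac{1+s\kappa\lambda}{1-s\kappa}\,\|z-z'\|.\tag{11}$$
So $\pi_s$ is Lipschitz with constant
$$\theta_s=(1-s)\frac{1+s\kappa\lambda}{1-s\kappa}+s\lambda.$$
Using $\kappa+\lambda+\kappa\lambda=1$, we find $(1-s\kappa)(1-\theta_s)=2s^2\kappa\lambda\ge0$. Hence $\theta_s\le1$.

At $z=0$, equation (10) gives $\|R_s0\|\le s\kappa\big(\|R_s0\|+(1+\lambda)b/2\big)$. Therefore
$$|\pi(R_s0)|\le\frac b2+\|R_s0\|\le\frac b2\cdot\frac{1+s\kappa\lambda}{1-s\kappa},$$
and $|\pi_s(0)|\le\theta_sb/2$. The values of $\pi_s$ lie in $\mathcal U$ by convexity. Thus $\pi_s\in\Pi_\infty$ and $\tilde\pi_s\in\Pi_p$.

*Step 2: the closed loop is a convex combination.* Let $v^{(s)}=(1-s)v+sv^Q$. The history signal it generates is $\zeta^{(s)}=\zeta+s\mathcal G(v^Q-v)$. By (3), $\pi^Q[\zeta^{(s)}]=v^Q$. Hence
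$$\zeta=\zeta^{(s)}+s\mathcal G\big(\pi[\zeta]-\pi^Q[\zeta^{(s)}]\big).$$
By uniqueness in (10), $R_s$ maps each past of $\zeta^{(s)}$ to the corresponding past of $\zeta$. It follows that $\pi_s[\zeta^{(s)}]=v^{(s)}$, so $v^{(s)}$ is the closed loop of $\pi_s$. Convexity of $F$ gives (8) for $\pi_s$, without the last term.

Since $\pi_s$ is 1-Lipschitz,
$$|\pi_s(\zeta^0)-v_0|\le\|\zeta-\zeta^{(s)}\|_0+|v^{(s)}_0-v_0|\le s\kappa\|v-v^Q\|_0+s|v_0-v_0^Q|.$$
By (1), $\|\pi_s-\pi\|_\pi\le s(1+\kappa\tau)D$.

*Step 3: truncation costs $O(s\rho^p)$.* The factor $s$ matters here, since we will divide by it. Let $z'=T_pz$, $x=R_sz$ and $x'=R_sz'$. Because $T_p(z-z')=0$, equations (10) and (11) give
$$\|T_p(x-x')\|\le s\kappa\big(\|x-x'\|+\lambda\|z-z'\|\big)\le\frac{s\kappa(1+\lambda)}{1-s\kappa}\|z-z'\|.$$
The policy $\pi$ depends only on $T_px$, and $1-s\le1-s\kappa$. Therefore
$$|\pi_s(z)-\tilde\pi_s(z)|\le s\big(\kappa(1+\lambda)+\lambda\big)\|z-z'\|=s\|z-T_pz\|.$$

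Along any closed loop, $\|\zeta^0-T_p\zeta^0\|=\rho^p\|\zeta\|_{-p}\le C\rho^pX_{-p}$. Hence both $\|\tilde\pi_s-\pi_s\|_\pi$ and $\|\tilde\pi_s-\pi_s\|_{\pi_s}$ are at most $Cs\rho^p$. The first bound gives (9). The second gives (8) through (6). ∎

**Theorem 1 (Gradient domination).** Under Assumptions 1 and 2, for every $p\ge1$, $\sigma\in[0,1]$ and $\pi\in\Pi_p$,
$$J(\pi)-J_L\le C\,|\nabla_{\Pi_p}J|(\pi)+C\rho^p.$$
If $\alpha>0$, then
$$J(\pi)-J_L\le\frac{(1+\kappa\tau)^2}{2\alpha}\,|\nabla_{\Pi_p}J|^2(\pi)+C\rho^p.$$

*Proof.* Write $g=|\nabla_{\Pi_p}J|(\pi)$ and fix $Q\in\mathcal Q_L$. As $s\downarrow0$, we have $J(\pi)-J(\tilde\pi_s)\le(g+o(1))\|\tilde\pi_s-\pi\|_\pi$. Insert (8) and (9), divide by $s$, and use $g\le C$. This gives
$$J(\pi)-J(\pi^Q)\le(1+\kappa\tau)Dg-\tfrac\alpha2D^2+C\rho^p.$$
The first claim follows from $D\le C$, and the second from maximizing over $D$. Take the infimum over $Q$. ∎

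**Discussion.** Every stationary point in $\Pi_p$ performs at least as well as every controller of gain $L$, up to $C\rho^p$. This includes stationary points at which the Lipschitz constraint is active. The model error does not appear in the bound. The proof couples trajectories through their common disturbance and never compares their densities, so no mismatch coefficient arises.

A finite feature class need not be invariant under the resolvent. The next result covers such classes when the loop gain is smaller.

**Theorem 2 (Convex subclasses).** Let Assumptions 1 and 2 hold with $\mathcal U=\mathbb R^{n_u}$. Suppose that $\alpha>0$, that $F$ has an $\ell$-Lipschitz gradient, and that
$$\gamma:=\frac{8\ell\kappa^2\tau^2}{\alpha(1-\kappa)^2}\le\frac12.$$
Then for every convex $\Pi\subseteq\Pi_p$ and every $\pi\in\Pi$,
$$J(\pi)-J^\star\le2\Big(\inf_\Pi J-J^\star\Big)+\frac{2(1+\kappa\tau)^2}{\alpha}\,|\nabla_\Pi J|^2(\pi).$$

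*Proof.* Let $\Delta=F-J^\star$. It is nonnegative on $\mathcal V$, because $v+\sigma\eta$ is an admissible randomized controller. Smoothness then gives $\|\nabla F\|^2\le2\ell\Delta$. Consequently, for $w\in\mathcal V$ and $\theta>0$,
$$\Delta(v+w)\le\Big(\sqrt{\Delta(v)}+\sqrt{\ell/2}\,\|w\|\Big)^2\le(1+\theta)\Big(\Delta(v)+\frac{\ell}{2\theta}\|w\|^2\Big).\tag{12}$$

Fix $\pi^\circ\in\Pi$ with closed loop $v^\circ$, and let $D=\|v_0-v_0^\circ\|_{L_2}$. Put $\tilde\pi=(1-s)\pi+s\pi^\circ$ and $\bar v=(1-s)v+sv^\circ$. The history $\bar\zeta$ generated by $\bar v$ satisfies
$$\bar v-\tilde\pi[\bar\zeta]=(1-s)\big(\pi[\zeta]-\pi[\bar\zeta]\big)+s\big(\pi^\circ[\zeta^\circ]-\pi^\circ[\bar\zeta]\big).$$
The right side has norm at most $2s(1-s)\kappa\|v-v^\circ\|_t$. By (5) and (1), the closed loop of $\tilde\pi$ is within $2s(1-s)\kappa\tau D/(1-\kappa)$ of $\bar v$ in $\mathcal V$.

Apply (12) at $\bar v$ with $\theta=s\gamma$, and use strong convexity. This gives
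$$J(\tilde\pi)-J^\star\le(1+s\gamma)\Big[(1-s)\Delta(v)+s\Delta(v^\circ)-\tfrac\alpha4s(1-s)D^2\Big].\tag{13}$$
Since $\pi^\circ$ is 1-Lipschitz, we also have $\|\tilde\pi-\pi\|_\pi\le s(1+\kappa\tau)D$. Letting $s\downarrow0$ yields
$$(1-\gamma)\Delta(v)\le\Delta(v^\circ)+(1+\kappa\tau)D\,|\nabla_\Pi J|(\pi)-\tfrac\alpha4D^2.$$
Maximize over $D$ and take the infimum over $\pi^\circ$. ∎

## III. Model-free Analysis

The learner now observes only inputs, outputs and scalar stage costs. It uses $\hat G$ only to form $\zeta$. Different rollouts see independent copies of $d$, so we use a one-point likelihood-ratio estimator [18].

**Assumption 3.** $\mathbb E\exp(|d_0|/\Gamma)\le2$ and $\sigma\in(0,1]$.

For an integer $H\ge1$, define
$$\hat g=\frac{\eta_0}{\sigma}\sum_{j=0}^{H-1}\min\{c_j,H^2\},\qquad\beta=\frac{H^3}{\sigma^2}.$$

**Lemma 5 (Smoothness).** Under Assumptions 1–3, let $\pi,\pi'\in\Pi_\infty$ and $\delta=\pi'-\pi$. With expectations taken along the loop of $\pi$,
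$$\big|J(\pi')-J(\pi)-\mathbb E[\hat g^\top\delta(\zeta^0)]\big|\le\beta\|\delta\|_\pi^2+Ce^{-H/C}.\tag{14}$$
Moreover, $J(\pi')-J(\pi)=\mathbb E[\mu^\top\delta(\zeta^0)]+o(\|\delta\|_\pi)$, where $\mu=\sigma^{-1}\sum_{j\ge0}\mathbb E[c_j\eta_0\mid\zeta^0]$.

*Proof.* Consider the hybrid loop that follows $\pi$ up to time $-H$ and $\pi'$ afterwards. By (7) and (2), its expected cost at time $0$ is within $C\rho^H$ of $J(\pi')$.

In both the hybrid loop and the loop of $\pi$, we have $c_0\le CX_0^2$, and $X_0$ is sub-exponential. Replacing $c_0$ by $\bar c_0=\min\{c_0,H^2\}$ therefore changes its mean by at most $Ce^{-H/C}$.

Condition on $d$ and $\eta^{-H}$. The last $H$ inputs of the hybrid loop have density $\mathcal E=\exp(M-V/2)$ with respect to those of $\pi$, where
$$M=\frac1\sigma\sum_{-H<t\le0}\eta_t^\top\delta(\zeta^t),\qquad V=\frac1{\sigma^2}\sum_{-H<t\le0}|\delta(\zeta^t)|^2.$$
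We have $\mathbb E\mathcal E=1$, $\mathbb EM=0$ and $\mathcal E-1-\log\mathcal E\ge0$. Hence
$$\mathbb E|\mathcal E-1-M|\le\mathbb E[\mathcal E-1-\log\mathcal E]+\tfrac12\mathbb EV=\mathbb EV=\frac{H\|\delta\|_\pi^2}{\sigma^2}.$$
Stationarity gives $\mathbb E[\bar c_0M]=\mathbb E[\hat g^\top\delta(\zeta^0)]$. Since $0\le\bar c_0\le H^2$, this proves (14).

For the last claim, replace $\eta_0$ by $0$. By (5) and (2), this changes $c_j$ by at most $C\rho^jX_j|\eta_0|$. The modified cost and $\zeta^0$ are jointly independent of $\eta_0$. So the series for $\mu$ converges in $L_2$, and the tail bound on $c_j$ gives $\mathbb E[\hat g\mid\zeta^0]\to\mu$ as $H\to\infty$. Now take $H$ to be a large multiple of $\log(1/\|\delta\|_\pi)$ in (14). ∎

Up to scaling, $\mu$ is the natural policy gradient [19] in function space. Thus $|\nabla_\Pi J|\le\|\mu\|_{L_2}$, and $|\nabla_\Pi J|$ vanishes at every first-order stationary point of a convex class.

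Let $\|f\|_*=\sup_z|f(z)|/(1+\|z\|^2)$. By Arzelà–Ascoli, $\Pi_p$ is compact in this norm. For a nonempty closed convex class $\Pi\subseteq\Pi_p$, let $\mathcal N(r)$ be its covering number at radius $r$.

> **Algorithm 1: Model-free natural PG over history policies**
>
> **Input:** $\Pi$, any $\pi_0\in\Pi$, $\sigma$, $H$, $n_s$, $N$.
>
> For $n=0,\dots,N-1$:
>
> 1. Collect $n_s$ independent rollouts. In each, apply zero input up to time $-H$, and then run (4) with $\pi_n$ until time $H-1$. Record $z^i=T_p\zeta^0$ and $\hat g^i$.
> 2. Set $\displaystyle\pi_{n+1}\in\arg\min_{\pi\in\Pi}\sum_{i=1}^{n_s}\Big|\pi(z^i)-\pi_n(z^i)+\frac{\hat g^i}{2\beta}\Big|^2.$
>
> **Return** $\pi_N$.

Step 2 is a convex least-squares problem, which we treat as an oracle. Every iterate is stabilizing by Lemma 3, whatever the sampling error.

**Theorem 3 (Convergence).** Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1/2)$. There is a constant $K$, depending on the same parameters as $C$, with the following property. Set
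$$H=\Big\lceil K\log\frac1{\sigma\epsilon}\Big\rceil,\qquad s=\begin{cases}\epsilon/(K\beta),&\alpha=0,\\[2pt]1/(K\beta),&\alpha>0,\end{cases}\qquad r=\frac{s\epsilon}{K\beta}.$$
Take $N\ge Ks^{-1}\log(1/\epsilon)$ and $n_s\ge r^{-2}\log(2\mathcal N(r))$.

(a) If $\Pi=\Pi_p$, then $\mathbb EJ(\pi_N)\le J_L+C\rho^p+\epsilon$.

(b) Under the hypotheses of Theorem 2, $\mathbb EJ(\pi_N)-J^\star\le3(\min_\Pi J-J^\star)+\epsilon$.

*Proof.* Condition on $\pi_n$. For $\pi\in\Pi$, put $\delta=\pi-\pi_n$ and
$$\phi_\pi=\hat g^\top\delta(\zeta^0)+\beta|\delta(\zeta^0)|^2.$$
Let $m(\pi)$ be the mean of $\phi_\pi$ in the stationary loop of $\pi_n$. Step 2 of the algorithm minimizes the sample mean $\hat m(\pi)$.

We first bound $\hat m-m$. Note that $|\hat g|\le\beta|\eta_0|$ and $|\delta(z)|\le b+2\|z\|$, and that $\delta$ is 2-Lipschitz. By (7) and (2), starting a rollout from rest changes the mean of $\phi_\pi$ by at most $C\beta\rho^H$. Furthermore,
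$$|\phi_\pi|\le C\beta X_0^2,\qquad|\phi_\pi-\phi_{\pi'}|\le C\beta X_0^3\|\pi-\pi'\|_*.$$
Pass to an $r$-net and symmetrize. Conditionally on the data, the maximal inequality for finitely many Rademacher sums applies. We obtain
$$\mathbb E\sup_\Pi|\hat m-m|\le C\beta\Big(\rho^H+r+\sqrt{\log(2\mathcal N(r))/n_s}\Big).$$

Next, (14) gives two inequalities for each $\pi\in\Pi$:
$$J(\pi)-J(\pi_n)\le m(\pi)+Ce^{-H/C},$$
$$m(\pi)\le J(\pi)-J(\pi_n)+2\beta\|\pi-\pi_n\|_{\pi_n}^2+Ce^{-H/C}.$$
Apply the first to $\pi_{n+1}$, which minimizes $\hat m$, and the second to an arbitrary $\pi$. For large $K$, all error terms sum to at most $s\epsilon/8$. Hence
$$\mathbb E[J(\pi_{n+1})\mid\pi_n]\le\inf_{\pi\in\Pi}\Big\{J(\pi)+2\beta\|\pi-\pi_n\|_{\pi_n}^2\Big\}+\frac{s\epsilon}8.\tag{15}$$

For (a), insert the policy $\tilde\pi_s$ of Lemma 4 into (15). If $\alpha=0$, the quadratic term is at most $C\beta s^2\le s\epsilon/8$. If $\alpha>0$, it is at most $\frac\alpha4sD^2+Cs\rho^p$, and (8) absorbs its first part. In both cases,
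$$\mathbb EJ(\pi_{n+1})\le(1-s)\,\mathbb EJ(\pi_n)+s\big(J(\pi^Q)+C\rho^p+\epsilon/4\big).$$

For (b), insert the policy $\tilde\pi$ of (13), with $\pi^\circ$ a minimizer over $\Pi$. The quadratic term is at most $\frac\alpha8sD^2$, which (13) absorbs. Since $s,\gamma\le1/2$,
$$\mathbb EJ(\pi_{n+1})-J^\star\le\Big(1-\frac s2\Big)\big(\mathbb EJ(\pi_n)-J^\star\big)+\frac s2\Big(3\big(J(\pi^\circ)-J^\star\big)+\frac\epsilon4\Big).$$
Unroll each recursion, using $0\le J\le C$ and the choice of $N$. ∎

**Corollary 1.** Under Assumptions 1–3, take $\Pi=\Pi_p$, $\sigma=\epsilon$ and $p=\lceil\log\epsilon/\log\rho\rceil$. The output of Algorithm 1, run without exploration, satisfies
$$\mathbb EJ^0(\pi_N)\le J_L^0+C\epsilon.$$
This takes $\tilde O(\epsilon^{-3})$ iterations and $\exp(O(\log^2(1/\epsilon)))$ rollouts. In case (b) of Theorem 3, with $\sigma=\epsilon$ and $\Pi$ in the span of $P$ functions, $P\cdot\mathrm{poly}(1/\epsilon)$ rollouts suffice.

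*Proof.* The cost bound follows from Theorem 3 and (6).

Outside a ball of radius $C/r$, every policy has $|\pi(z)|/(1+\|z\|^2)\le r$. Inside the ball, take an $r$-net of windows and round the values of the policy to precision $r$. This gives $\log\mathcal N(r)\le(C/r)^{Cp}$ for $\Pi_p$. A bounded subset of a $P$-dimensional normed space has $\mathcal N(r)\le(C/r)^P$. ∎

**Discussion.** By Lemma 1, taking $L$ large brings the cost arbitrarily close to $J^\star$. We give no rate in $L$ for general disturbances. Section IV gives classes of problems for which a fixed $L$ suffices.

**Lemma 6 (Learning the representation).** Under Assumption 1, collect $n_0$ rollouts with $u_t=\eta_t$ for $-h\le t<0$ and zero input earlier. Set $\hat G_k=n_0^{-1}\sum_iy_0^i(\eta_{-k}^i)^\top$ for $k\le h$, where $h=\lceil\log n_0/(4\log(1/\rho))\rceil$. Then Assumption 2 holds with probability at least $1-Cn_0^{-1/4}$.

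*Proof.* Each $\hat G_k$ is unbiased, with $\mathbb E\|\hat G_k-G_k\|\le C/\sqrt{n_0}$. Hence $\mathbb E\varepsilon_G\le C(\rho^{-h}n_0^{-1/2}+\rho^h)\le Cn_0^{-1/4}$. Apply Markov's inequality. ∎

The next result shows that the quasi-polynomial sample size in Corollary 1 is inherent.

**Proposition 1.** For each small $\epsilon$, there are a known plant and cost and a family of bounded stationary disturbances with $J_1^0=0$, with the following property. Suppose a learner has seen at most $\exp(\log^2(1/\epsilon)/C)$ outputs, on a fixed schedule of rollouts. Then for some member of the family, its next input incurs expected cost at least $\epsilon$.

*Proof.* Let $k=\lfloor(16\epsilon)^{-1/4}\rfloor$ and $h=\lfloor\log k/\log(1/\rho)\rfloor$. Let the $\omega_t$ be i.i.d. uniform on $\{1/k,\dots,1\}$. Take
$$y_t=\big(\omega_t,\ f(\omega_{t-1},\dots,\omega_{t-h})-u_{t-1}\big),\qquad c=(y^{(2)})^2,$$
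where $f$ takes the values $\pm2\sqrt\epsilon$ with independent random signs.

Distinct windows are at distance at least $\rho^h/k\ge4\sqrt\epsilon$. So $f$ extends to a controller in $\mathcal Q_1$, and this controller has zero cost.

The current window equals any given earlier window with probability $k^{-h}$, even if the two overlap. Each output reveals one sign of $f$. After at most $k^h/2$ outputs, the current sign is unseen with probability at least $1/2$. The expected cost is then at least $2\epsilon$. Finally, $k^h\ge2\exp(\log^2(1/\epsilon)/C)$ for small $\epsilon$. ∎

## IV. Analytical Examples

We first identify problems in which the true optimum lies in $\mathcal Q_L$ for a fixed $L$.

**Proposition 2.** Let Assumption 1 hold with $G$ rational, $\mathcal U=\mathbb R^{n_u}$ and $c=|W_yy+W_uu|^2$. Suppose that $\Phi=W_yG+W_u$ has full column rank on the unit circle. Suppose also that the predictors $\mathbb E[d_k\mid d^0]$, $k\ge0$, are Lipschitz on $\mathcal H$ and bounded at $0$, uniformly in $k$. Then, after increasing $\rho$ if necessary, $J_L^0=J^\star$ for some finite $L$.

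*Proof.* We use the classical Wiener–Hopf argument [20]. By rational spectral factorization, $\Phi^*\Phi=\Lambda^*\Lambda$, where $\Lambda$ and $\Lambda^{-1}$ are causal with geometrically decaying coefficients. Let $\xi=(\Lambda^*)^{-1}\Phi^*W_yd$. This is an anticausal filter of $d$ with summable coefficients.

The cost of a stationary input $v$ is $\mathbb E|(\Lambda v)_0+\xi_0|^2$ plus a constant. Over adapted inputs, it is minimized by $v=-\Lambda^{-1}\hat\xi$, where $\hat\xi_t=\mathbb E[\xi_t\mid d^t]$. This map is Lipschitz once $\rho$ exceeds the decay rate of $\Lambda^{-1}$. Lemma 1 identifies its cost with $J^\star$. ∎

**Example 1 (LQG).** Consider the problem of [5] with positive definite weights and a stabilizing initial history controller. The added input is a finite linear filter of the original inputs and outputs, so $\Phi$ has full column rank. The predictors are linear in the Kalman estimate and the stored window, so Proposition 2 applies with a linear optimal $Q$.

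Choose $\kappa$ small enough for Theorem 2. Let $\Pi$ be the intersection of $\Pi_p$ with the span of the linear policies and finitely many nonlinear features. This class contains $\pi^Q\circ T_p$, which costs at most $J^\star+C(\rho^p+\sigma)$. Theorem 3(b) then solves the LQG problem with polynomially many rollouts. Neither the Kalman row space nor closed-loop reachability is needed.

**Example 2 (Switching disturbances).** Take a plant and cost as in Proposition 2. Let $d_t$ be a function of a stationary finite Markov chain with positive transition probabilities, plus independent nondegenerate white Gaussian noise.

In Hilbert's projective metric, the prediction step of the filter is a strict contraction, and Bayes' rule is an isometry in the prior [21]. The log-likelihood ratios are affine in $d_t$. Hence the predictors are uniformly Lipschitz for $\rho$ near $1$. Corollary 1 reaches $J^\star$ with one fixed coarse model, although the optimal controller is in general nonlinear and has infinite memory.

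**Example 3 (The loss from linear policies).** Let $y_t=u_{t-1}+d_t$, $c=y^2$ and $d_t=\omega_t+a\omega_{t-1}$, with i.i.d. uniform signs $\omega_t$ and $a\ge2$. The value of $d_t$ determines $\omega_t$. So $u_t=-a\omega_t$ is realized in $\mathcal Q_a$, and it costs $1$. By the Kolmogorov–Szegő formula, every linear controller costs at least $a^2$.

Finally, some bound on the loop gain is needed, even for LQG.

**Proposition 3.** Let $y_t=u_{t-1}+d_t$, with $d$ i.i.d. standard Gaussian, $c=(y^2+u^2)/2$ and $\sigma=1$. There are two-dimensional linear spaces of Lipschitz policies that contain the optimal policy $0$ and have local minima with arbitrarily large excess cost.

*Proof.* The excess cost is $\mathbb Ev_t^2$. Define
$$S=\bigcup_{j\in\mathbb Z}(4j+1,4j+3),\qquad P(x)=\Pr(x+\eta_0\in S).$$
Then $P$ has period $4$, $P(0)<1/3$ and $P(\pm1)=1/2$.

Take a multiple $k\ge16$ of $4$. Let $I_1=[k-1,k+1]$, $I_2=I_1+k$, and $q(x)=x^2+AP(x)$ with $A\in[2k^2,4k^2]$. On each interval, the endpoint values of $q$ exceed its minimum by at least $A/6-4k\ge1$. For $x\in I_1$,
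$$q(x+k)-q(x)=2kx+k^2\in(2k^2,4k^2).$$
By the intermediate value theorem, we can choose $A$ so that $\min_{I_2}q-A=\min_{I_1}q=:q_1$.

Let $\varphi$ be Lipschitz, take values in $[0,1]$, and equal $\mathbf 1_S$ outside the $\nu$-neighborhood of the odd integers. Consider the policies
$$v_t=\theta_1\big(1-\varphi(u_{t-1})\big)+\theta_2\varphi(u_{t-1}).$$
By Doeblin's condition, their cost is well defined and continuous in $\theta$. Stationarity gives $\mathbb EP(v_t)=\Pr(u_{t-1}\in S)$. Hence, uniformly for $\theta\in I_1\times I_2$,
$$\mathbb Ev_t^2=\mathbb E\big[q(v_t)-A\mathbf 1_S(u_{t-1})\big]=\Pr(u_t\notin S)\,q(\theta_1)+\Pr(u_t\in S)\big(q(\theta_2)-A\big)+O(\nu).$$

At the two minimizers of $q$, this equals $q_1+O(\nu)$. On the boundary of the square, it is at least $q_1+\inf_x\min\{P(x),1-P(x)\}-O(\nu)$, and the infimum is positive. For small $\nu$, the minimum over the square is therefore interior. Its excess cost is at least $(k-1)^2$. ∎

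## V. Conclusions and Future Work

For a stable or pre-stabilized linear plant, gradient domination under a history representation does not require Gaussian noise, a quadratic cost or linear policies. It follows from convexity in the inputs and a loop gain below one, relative to the best fading-memory controller of a given gain. The same small-gain condition that keeps each iterate stable also keeps a descent path inside the policy class. A coarse model is enough to enforce it, and the model error causes no bias.

Three questions remain. Proposition 3 shows that the gain restriction cannot simply be removed, but we do not know the largest gain for which Theorem 1 holds. Our analysis uses convex policy classes, so it does not cover training the hidden layers of a network. Finally, it would be useful to know which structured disturbances allow the true nonlinear optimum to be learned from polynomially many rollouts.

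## References

[1] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[2] H. Mohammadi, M. Soltanolkotabi and M. R. Jovanović, "On the lack of gradient domination for linear quadratic Gaussian problems with incomplete state information," IEEE CDC, 2021.

[3] Y. Tang, Y. Zheng and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," *Mathematical Programming*, 2023.

[4] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875.

[5] K. Fallah, L. F. Toso and J. Anderson, "On the gradient domination of the LQG problem," arXiv:2507.09026.

[6] T. Sadamoto and T. Tanaka, "Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points," arXiv:2510.19141.

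[7] A. Agarwal, S. Kakade, J. D. Lee and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

[8] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786.

[9] S. Cayci, N. He and R. Srikant, "Finite-time analysis of natural actor-critic for POMDPs," *SIAM Journal on Mathematics of Data Science*, 2024.

[10] Y. Han, M. Razaviyayn and R. Xu, "Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators," arXiv:2303.08431.

[11] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, 1982.

[12] M. Simchowitz, K. Singh and E. Hazan, "Improper learning for non-stochastic control," COLT, 2020.

[13] X. Chen, E. Minasyan, J. D. Lee and E. Hazan, "Regret guarantees for online deep control," L4DC, 2023.

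[14] N. H. Barbara, R. Wang, A. Megretski and I. R. Manchester, "React to surprises: Stable-by-design neural feedback control and the Youla-REN," arXiv:2506.01226.

[15] Y. Sun and M. Fazel, "Learning optimal controllers by policy gradient: Global optimality via convex parameterization," IEEE CDC, 2021.

[16] I. Fatkhullin, N. He and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[17] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits and Systems*, 1985.

[18] R. J. Williams, "Simple statistical gradient-following algorithms for connectionist reinforcement learning," *Machine Learning*, 1992.

[19] S. Kakade, "A natural policy gradient," NeurIPS, 2001.

[20] P. Whittle, *Prediction and Regulation by Linear Least-Square Methods*, 1963.

[21] R. Atar and O. Zeitouni, "Exponential stability for nonlinear filtering," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 1997.
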